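# The complexity of common monotone inclusion and fixed point problems in CAT(−κ²) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the cost of finding an approximate common solution of $N$ monotone inclusions and a nonexpansive fixed point problem in complete CAT$(-\kappa^2)$ spaces, $\kappa>0$. Suppose that the operators satisfy the range condition, that a common solution lies within distance $D$ of the starting point, and that the mapping and the resolvents of order at most $\lambda$ can be evaluated. We seek a point which the mapping and each resolvent of order $\lambda$ move by at most $\varepsilon\le D/1000$. For fixed $N$, the optimal worst-case number of evaluations is, up to constant factors,
$$\frac D\varepsilon+\frac{\log(1+\kappa^2D^2)}{\kappa^2\varepsilon^2}.$$
It is attained by a Halpern-type proximal point algorithm whose anchor is switched off halfway. The lower bound applies to all randomized algorithms. If $\kappa\varepsilon\le 1/1000$, it already holds in real hyperbolic space of large dimension. Thus negative curvature makes this problem easier: the cost grows linearly in $D$ instead of quadratically. We give applications to minimization and to convex feasibility.

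**Keywords** Monotone inclusion problem · Resolvent · Halpern iteration · Oracle complexity · Negative curvature

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 53C23 · 90C60

## 1 Introduction

A metric space $(X,d)$ is geodesic if any two points are the ends of an isometric copy of an interval. For $\kappa\ge0$, such a space is CAT$(-\kappa^2)$ if distances between points of a geodesic triangle never exceed the corresponding distances in a triangle with the same side lengths in the plane of curvature $-\kappa^2$. Every CAT$(-\kappa^2)$ space is CAT(0), so the segment $[x,y]$ is unique. We write $(1-t)x\oplus ty$ for its point at distance $t\,d(x,y)$ from $x$. Examples with $\kappa>0$ include the real hyperbolic spaces, the Hilbert ball, Hadamard manifolds of curvature at most $-\kappa^2$, and $\mathbb R$-trees. See [3] for background.

The quasilinearization of Berg and Nikolaev [2] is
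$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$
In a CAT(0) space it is at most $d(a,b)d(x,y)$. The dual space $X^*$ of Ahmadi Kakavandi and Amini [1] consists of the functionals $[t\overrightarrow{ab}]=t\langle\overrightarrow{ab},\cdot\rangle$, $t\in\mathbb R$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*,\overrightarrow{xy}\rangle+\langle y^*,\overrightarrow{yx}\rangle\le0$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its resolvent of order $\lambda>0$ is
$$J_\lambda x=\{z:[\lambda^{-1}\overrightarrow{zx}]\in Az\}.$$
The *range condition* requires this set to be nonempty for all $x$ and $\lambda$.

Khatibzadeh and Ranjbar [9] developed the proximal point algorithm for the inclusion $0\in Ax$ in this setting. Ugwunnadi, Izuchukwu and Mewomo [17] considered monotone operators $A_1,\dots,A_N$ with the range condition, a nonexpansive mapping $T$, and the problem
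$$\text{find }\ p\in\Gamma:=F(T)\cap A_1^{-1}(0)\cap\dots\cap A_N^{-1}(0),\tag{1.1}$$
where $F(T)$ is the fixed point set. They gave a strong convergence theorem for the Halpern-type algorithm
$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)\Phi x_n,\qquad \Phi=T\circ J^N_\lambda\circ\dots\circ J^1_\lambda .\tag{1.2}$$
It rests on the identity $F(\Phi)=\Gamma$, which holds when $\Gamma\neq\emptyset$. This leaves open how fast (1.1) can be solved, whether (1.2) is an efficient way to solve it, and what role the curvature plays. We measure accuracy by the residual
$$\operatorname{Res}(x)=\max\{d(x,Tx),\,d(x,J^1_\lambda x),\dots,d(x,J^N_\lambda x)\},$$
and we assume that $\Gamma$ has a point within distance $D$ of $u$.

For a single mapping, Halpern's iteration reaches residual $\varepsilon$ in $O(D/\varepsilon)$ steps [5, 11, 15], and this is optimal in Hilbert space [13]. For common solutions in CAT(0) spaces the usual estimates are quadratic in $D/\varepsilon$. Examples are the rates of Nicolae [12] for alternating projections and of Leuştean and Pinto [10] for two nonexpansive mappings.

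The influence of curvature has mainly been studied for first-order minimization of geodesically convex functions. There negative curvature increases the cost, as shown by Hamilton and Moitra [8] and Criscitiello and Boumal [7]. Tight bounds for Lipschitz functions on hyperbolic space were obtained recently in [6, 19].

We show that problem (1.1) behaves in the opposite way. Put
$$K_\kappa(D,\varepsilon)=\frac D\varepsilon+\frac{\log(1+\kappa^2D^2)}{\kappa^2\varepsilon^2}.$$
For fixed $N$, $\kappa>0$ and $\varepsilon\le D/1000$, the worst-case complexity of (1.1) over complete CAT$(-\kappa^2)$ spaces, with resolvents of order at most $\lambda$, is of order $K_\kappa(D,\varepsilon)$ (Theorem 3.6). As $\kappa$ runs from $0$ to $\infty$, this quantity decreases from order $D^2/\varepsilon^2$ to $D/\varepsilon$. The optimum is attained by (1.2) itself, run for $m$ steps with the anchor and $m$ steps without it. When $\kappa\varepsilon\le1/1000$, real hyperbolic space of large dimension is already a worst case. We do not determine the best dependence on $N$, or the complexity on manifolds of fixed dimension.

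## 2 Preliminary

All spaces are complete. We write $\mathbb H^n$ for real hyperbolic space of curvature $-1$.

**Lemma 2.1** [3, Chapters II.1, II.2] *Let $X$ be CAT$(-1)$ and $x,x',y,p\in X$.*

(i) *If $L=d(x,y)>0$ and $q\in[x,y]$ has distance $\sigma$ from $x$, then*
$$\sinh L\,\cosh d(q,p)\le\sinh(L-\sigma)\cosh d(x,p)+\sinh\sigma\,\cosh d(y,p).$$

(ii) *If $x'$ is the point of $[x',x]$ nearest to $p$, then*
$$d^2(x,p)\ge d^2(x,x')+d^2(x',p),\qquad \cosh d(x,p)\ge\cosh d(x,x')\cosh d(x',p).\tag{2.1}$$

**Lemma 2.2** (Reshetnyak's majorization theorem [14]) *For every geodesic quadrilateral in a CAT$(-1)$ space $X$ there are a possibly degenerate convex quadrilateral in $\mathbb H^2$ and a nonexpansive map from it into $X$ which sends its sides isometrically onto the given sides.*

**Theorem 2.3** [1, 9] *Let $X$ be CAT(0).*

(i) *If $A$ is monotone, then $J_\lambda$ is single-valued and nonexpansive, and $F(J_\lambda)=A^{-1}(0)$.*

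(ii) *If $f$ is proper, convex and lower semicontinuous, then its subdifferential*
$$\partial f(x)=\{x^*:f(y)\ge f(x)+\langle x^*,\overrightarrow{xy}\rangle\text{ for all }y\}$$
*is monotone and satisfies the range condition. Its zeros are the minimizers of $f$, and $J_\lambda x$ is the unique minimizer of $f+d^2(x,\cdot)/(2\lambda)$.*

The next lemma comes from the resolvent identity. For the general relation between this identity and firm nonexpansiveness, see Sipoş [16].

**Lemma 2.4** *Let $X$ be CAT$(-1)$ and let $J=J_\lambda$ be a resolvent of a monotone operator with the range condition. Put $x_t=(1-t)Jx\oplus tx$ and $y_t=(1-t)Jy\oplus ty$. Then $d(Jx,Jy)\le d(x_t,y_t)$ for $0\le t\le1$. Moreover, (2.1) holds for $x'=Jx$ and every $p\in F(J)$.*

*Proof* Let $t>0$, $z=Jx$, $w=J_{t\lambda}x_t$ and $\ell=d(x,z)$. Monotonicity at $z$ and $w$ gives
$$(1+t)d^2(z,w)\le t\big(d^2(x,w)-\ell^2\big)-\big(d^2(x_t,w)-t^2\ell^2\big).$$
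Write $d(x_t,w)=t\ell+c$. Then $d(x,w)\le\ell+c$, so the right side is at most $(t-1)c^2\le0$. Hence $J_{t\lambda}x_t=Jx$, and the first claim follows because $J_{t\lambda}$ is nonexpansive. Taking $y=p$ shows that $Jx$ is the point of $[Jx,x]$ nearest to $p$. ∎

The following estimate is due to Sabach and Shtern [15]; see [5] for geodesic spaces.

**Lemma 2.5** *Let $\Phi$ be nonexpansive on a CAT(0) space, with a fixed point $p$ such that $d(u,p)\le D$. Let $x_1=u$ and $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)\Phi x_n$, where $\alpha_n=2/(n+1)$. Then $d(x_n,\Phi x_n)\le8D/n$.*

*Proof* All $x_n$ and $\Phi x_n$ lie within distance $D$ of $p$. For $\Delta_n=d(x_{n+1},x_n)$ we have $\Delta_1=0$, and convexity of the metric gives
$$\Delta_n\le\frac{n-1}{n+1}\Delta_{n-1}+\frac{4D}{n(n+1)}.$$
Thus $\Delta_n\le4D/(n+1)$. Finally, $d(x_{n+1},\Phi x_n)\le2D\alpha_n$. ∎

A vector field $V$ on $\mathbb H^n$ is *monotone* if $\langle V(c),\dot c\rangle$ is nondecreasing along every geodesic $c$.

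**Lemma 2.6** *Let $V$ be a continuous monotone vector field on $\mathbb H^n$. Then*
$$Ax=\big\{[\mu^{-1}\overrightarrow{xx'}]:\ \mu>0,\ x'=\exp_x(\mu V(x))\big\}$$
*is monotone and satisfies the range condition. Moreover, $J_\mu x'=x$ if and only if $x'=\exp_x(\mu V(x))$.*

*Proof* Angle comparison gives $\langle\overrightarrow{xx'},\overrightarrow{xy}\rangle\le\langle\log_xx',\log_xy\rangle$. Hence $\langle x^*,\overrightarrow{xy}\rangle\le\langle V(x),\log_xy\rangle$ for $x^*\in Ax$, and $A$ is monotone.

Fix $x'$ and $\mu$. On the sphere of radius $r$ about $x'$, the outward component of $\mu V(x)-\log_xx'$ is at least $r-\mu|V(x')|$. This is positive for large $r$, so the field has a zero by Brouwer's theorem. That zero belongs to $J_\mu x'$, which is a singleton by Theorem 2.3. ∎

**Definition 2.7** An *algorithm* knows $X,u,D,\varepsilon$ and $\lambda$. It may use randomness and arbitrary measurable computations, but it learns about the operators only through evaluations. An *evaluation* returns $Tx$ or $J^i_\mu x$, where $x\in X$, $i$ and $\mu\in(0,\lambda]$ are chosen by the algorithm.

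An algorithm *solves* a class of instances of (1.1) if, for each instance in the class having a solution within distance $D$ of $u$, its output satisfies $\operatorname{Res}\le\varepsilon$ with probability at least $1/2$. Let $Q_{N,\kappa}(D,\varepsilon)$ be the least $n$ such that, for every CAT$(-\kappa^2)$ space $X$ and every $u\in X$, some algorithm making at most $n$ evaluations solves the class of all instances.

**Remark 2.8** Replacing $d$ by $\kappa d$ and $A_i$ by $\lambda A_i$ reduces everything to $\kappa=\lambda=1$, and $K_\kappa(D,\varepsilon)=K_1(\kappa D,\kappa\varepsilon)$. We use this normalization in all proofs below.

## 3 Main results

Given a common solution $p$, put
$$B(x)=\log\cosh d(x,p).$$
This function is 1-Lipschitz. By Lemma 2.4, each resolvent $J$ fixing $p$ satisfies
$$B(x)-B(Jx)\ge\log\cosh d(x,Jx).\tag{3.1}$$
So a short step of length $\sigma$ lowers $B$ by at least a multiple of $\sigma^2$. The next lemma shows that it either lowers $B$ by a multiple of $\sigma$, or shortens the distance to far points that are no farther from $p$.

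**Lemma 3.1** *Let $X$ and $J$ be as in Lemma 2.4, with $Jp=p$. Let $x'=Jx$ and $y'=Jy$ satisfy*
$$B(y)\le B(x),\quad B(y')\le B(x'),\quad d(x,x')\le1,\quad d(y,y')\le1,\quad d(x',y')\ge6 .$$
*Then*
$$d(x,x')\le8\big(B(x)-B(x')\big)+4\sqrt{d(x,y)-d(x',y')}.$$

*Proof* Put $\sigma=d(x,x')$, $L=d(x,y)$ and $L'=d(x',y')$, so that $L\ge L'\ge6$. We may assume that $B(x)-B(x')<\sigma/8$.

Let $q\in[x,y]$ have distance $\sigma$ from $x$. Lemma 2.1(i) and $B(y)\le B(x)$ give
$$B(q)\le B(x)+\log\frac{\cosh(L/2-\sigma)}{\cosh(L/2)}\le B(x)-\sigma\tanh2 .$$
Hence $d(q,x')\ge B(x')-B(q)\ge0.8\sigma$. In the same way, using $B(x)\ge B(x')$, the point $q'\in[x',y']$ at distance $\sigma$ from $x'$ satisfies $d(q',x)\ge0.8\sigma$.

Apply Lemma 2.2 to the quadrilateral $x,x',y',y$, and mark the corresponding points of $\mathbb H^2$ with bars. If $\gamma$ is the angle at $\bar x$, the isosceles triangle $\bar x,\bar x',\bar q$ gives
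$$\sinh\sigma\,\sin(\gamma/2)=\sinh\big(\tfrac12d(\bar q,\bar x')\big)\ge0.4\sigma .$$
Since $\sinh\sigma\le1.2\sigma$, we obtain $\gamma\ge2/3$. The angle at $\bar x'$ is at least $2/3$ for the same reason.

Let $\bar x_t=(1-t)\bar x'\oplus t\bar x$ and $\bar y_t=(1-t)\bar y'\oplus t\bar y$, and put $\varphi(t)=d(\bar x_t,\bar y_t)\ge4$. For $0<t<1$, the exterior angle theorem gives $\angle_{\bar x_t}(\bar x',\bar y)\ge2/3$. Also $d(\bar x_t,\bar y)\ge5$ and $d(\bar y,\bar y_t)\le1$, so
$$\angle_{\bar x_t}(\bar y,\bar y_t)\le\arcsin(\sinh1/\sinh5)<0.02 .$$
Therefore $\angle_{\bar x_t}(\bar x',\bar y_t)\ge0.64$. Symmetrically, $\angle_{\bar x_t}(\bar x,\bar y_t)\ge0.64$.

Let $a$ and $b$ be the components of the velocities of $\bar x_t$ and $\bar y_t$ normal to $[\bar x_t,\bar y_t]$. We have shown that $|a|\ge\sigma\sin0.64$. The second variation formula in $\mathbb H^2$ now yields
$$\varphi''=\frac{(a^2+b^2)\cosh\varphi-2ab}{\sinh\varphi}\ge a^2\tanh\varphi\ge\frac{\sigma^2}4 .$$
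By Lemmas 2.4 and 2.2,
$$L'\le d(x_{1/2},y_{1/2})\le\varphi(1/2)\le\frac{L+L'}2-\frac{\sigma^2}{32}.$$
Thus $\sigma\le4\sqrt{L-L'}$. ∎

**Theorem 3.2** *Let $X$ be a complete CAT$(-\kappa^2)$ space, $\kappa>0$. Let $A_1,\dots,A_N$ be monotone operators with the range condition and let $T$ be nonexpansive. Suppose that $d(u,p)\le D$ for some $p\in\Gamma$. Let $\varepsilon>0$, and let $m$ be a positive integer with*
$$m\ge400\sqrt N\,\frac D\varepsilon+10^4N\,\frac{\log(1+\kappa^2D^2)}{\kappa^2\varepsilon^2}.\tag{3.2}$$
*Generate $\{x_n\}$ by (1.2), with $x_1=u$ and*
$$\alpha_n=\frac2{n+1}\quad(n<m),\qquad\alpha_n=0\quad(m\le n<2m).$$
*Then $\operatorname{Res}(x_n)\le\varepsilon$ for some $n$ with $m\le n<2m$.*

*Proof* For all $j\ge0$ put $w_j=\Phi^jx_m$, so that $w_j=x_{m+j}$ when $j\le m$. By Lemma 2.5 and nonexpansiveness,
$$d(w_j,w_{j+1})\le v:=\frac{8D}m\le\frac{\varepsilon}{48\sqrt N}.$$
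Put $w_{j,0}=w_j$ and $w_{j,i}=J^i_\lambda w_{j,i-1}$, and define
$$\sigma_{j,i}=d(w_{j,i-1},w_{j,i}),\qquad h_{j,i}=B(w_{j,i-1})-B(w_{j,i}),\qquad s_j=\sum_{i=1}^N\sigma_{j,i}.$$
Neither $T$ nor any resolvent increases $B$. With (3.1) this gives
$$\log\cosh\sigma_{j,i}\le h_{j,i},\qquad\sum_ih_{j,i}\le B(w_j)-B(w_{j+1})\le v.\tag{3.3}$$
Nonexpansiveness also gives $d(w_j,J^i_\lambda w_j)\le2s_j$ and $d(w_j,Tw_j)\le v+s_j$. It therefore suffices to find $j<m$ with $s_j\le\varepsilon/3$.

*Case 1: $D\le1$.* By (2.1),
$$\sum_i\sigma_{0,i}^2\le d^2(w_0,p)-d^2(w_1,p)\le2Dv.$$
Since $D^2\le2\log(1+D^2)$, we get $s_0^2\le16ND^2/m\le\varepsilon^2/9$.

*Case 2: $\varepsilon\ge\sqrt N$.* The inequality $\log\cosh\sigma\le h$ implies $\sigma\le h+\sqrt{2h}$. By (3.3),
$$s_0\le v+\sqrt{2Nv}\le\varepsilon/48+\varepsilon/\sqrt{24}<\varepsilon/3.$$

*Case 3: $D>1$ and $\varepsilon<\sqrt N$.* Now $v\le1/48$, so all $\sigma_{j,i}\le1$ by (3.3). Put
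$$M=\lceil3456N/\varepsilon^2\rceil,\qquad l=\lceil\log_2D\rceil .$$
Since $M\le3457N/\varepsilon^2$ and $l+1\le2\log_2(1+D^2)$, condition (3.2) gives $(l+1)M\le m$.

Suppose that $s_j>\varepsilon/3$ for all $j<m$. For an integer $P\ge1$, let
$$L_P(j)=d(w_j,w_{j+P}).$$
This is nonincreasing in $j$, and $L_{2P}(j)\le2L_P(j)$.

If $j<m$ and $L_P(j+1)\ge6$, then Lemma 3.1 applies to $x=w_{j,i-1}$ and $y=w_{j+P,i-1}$ for each $i$. Summing over $i$, and using (3.3) and the Cauchy–Schwarz inequality, we obtain
$$\varepsilon/3<s_j\le8v+4\sqrt{N\big(L_P(j)-L_P(j+1)\big)}.$$
Hence $L_P(j)-L_P(j+1)>\varepsilon^2/(576N)\ge6/M$. Consequently, whenever $j+M\le m$,
$$L_P(j)\le12\ \Longrightarrow\ L_P(j+M)\le6\ \Longrightarrow\ L_{2P}(j+M)\le12.\tag{3.4}$$

Take $P_0=\lfloor12/v\rfloor$. Then $L_{P_0}(0)\le12$ and $P_0\ge8/v\ge M/D$. Applying (3.4) $l$ times gives $L_P(lM)\le12$ for $P=2^lP_0\ge M$.

On the other hand, $\log\cosh\sigma\ge\frac25\sigma^2$ on $[0,1]$. So (3.3) gives $B(w_j)-B(w_{j+1})\ge2\varepsilon^2/(45N)$ for $j<m$. Therefore
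$$L_P(lM)\ge B(w_{lM})-B(w_{lM+P})\ge\frac{2M\varepsilon^2}{45N}>12,$$
a contradiction. ∎

**Remark 3.3** One may output the point $w_j$, $j<m$, with the least $s_j$. This takes at most $2m(N+1)$ evaluations, and for a given $m$ it uses no knowledge of $\kappa$, $D$ or $\varepsilon$. Only finitely many parameters have been prescribed. Taking $\alpha_n=2/(n+1)$ for $n\ge2m$ gives a sequence that satisfies the conditions of the strong convergence theorem in [17].

We turn to lower bounds. Hiding a chain of coordinates by a random rotation is a standard device in Euclidean complexity theory [4, 18]. In the construction below, the contraction factor of the chain is coupled to the height in hyperbolic space, and this coupling produces the logarithm.

**Theorem 3.4** *There is an absolute constant $c>0$ with the following property. Let $\kappa>0$ and $0<\varepsilon\le10^{-3}\min\{D,1/\kappa\}$. On real hyperbolic space of curvature $-\kappa^2$ and of sufficiently large dimension, every algorithm that solves (1.1) with $N=2$ and $T=I$ needs at least $cK_\kappa(D,\varepsilon)$ evaluations. This holds even if $A_2$ is known and its resolvent is the projection onto a hyperplane.*

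*Proof* Use the model $\mathbb H^{n+1}=\{(y,z):y\in\mathbb R^n,\ z>0\}$ with metric $(|dy|^2+dz^2)/z^2$. Put
$$\delta=200\varepsilon\le\frac15,\qquad\omega=\frac\delta{10},\qquad k=\Big\lfloor\max\Big\{\frac D{5\delta},\frac{\log(1+D^2)}{8\delta^2}\Big\}\Big\rfloor\ge1 .$$
It suffices to show that $k-1$ evaluations are not enough.

*Step 1: The operators.* Define
$$h(z)=\min\{\delta,\delta^2\log^+z\},\qquad\rho(z)=1-\delta^2-h(z),$$
$$\chi(z)=\omega\big(\min\{\max\{z,1\},e^{1/\delta}\}-1\big).$$
Then $1/2\le\rho\le1-\delta^2$. Put $z_k=1$ and $a_k=\omega$. For $i=k-1,\dots,1$, put
$$z_i=z_{i+1}/\rho(z_{i+1}),\qquad a_i=(a_{i+1}+\eta)/\rho(z_{i+1}).$$
For $\eta=0$ we would have $a_i=\omega z_i$. Fix $\eta>0$ so small that $a_i+\eta\le2\omega z_i$ for all $i$.

Fix a unit vector $e_0$, and let $e_1,\dots,e_k$ be a uniformly random orthonormal frame in $e_0^\perp$. Put $w^*=\sum_{i=1}^k(a_i+\eta)e_i$. Let $\Pi$ be the projection of $\mathbb R^n$ onto the ball of radius $R=|w^*|$ about $0$; this radius does not depend on the frame. Define
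$$\phi_i(w)=\min\{a_i,\,(\langle e_i,\Pi w\rangle-\eta)^+\},$$
$$S(w,z)=(a_1+\eta)e_1+\sum_{i=1}^{k-1}\rho(\max\{z,z_{i+1}\})\,\phi_i(w)\,e_{i+1}+\Big(\frac{a_k-\phi_k(w)}2+\chi(z)\Big)e_0 .$$
The map $S$ is Lipschitz in $z$ and is a $(1-\delta^2)$-contraction in $w$. Hence the equation $y=\frac12(w+S(w,z))$ determines $w$ as a Lipschitz function of $(y,z)$. Adapting Minty's parametrization, define the vector field
$$V(y,z)=\big(g,\ \tfrac18zh(z)\big),\qquad g=\tfrac14\big(w-S(w,z)\big).$$
Let $A_1$ be the operator associated with $V$ by Lemma 2.6. Let $A_2$ be the subdifferential of the indicator function of the hyperplane $C=\{\langle y,e_0\rangle=0\}$.

*Step 2: $V$ is monotone.* Along a geodesic $c=(y,z)$, the vector $\dot y/z^2$ is constant and $\frac{d}{dt}(\dot z/z)=-|\dot y|^2/z^2$. Put $Z=zh'(z)\dot z^2\ge0$. Then, almost everywhere,
$$8z^2\frac d{dt}\langle V(c),\dot c\rangle=|\dot w|^2-|\dot S|^2-h|\dot y|^2+Z.\tag{3.5}$$

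We have $\sum_i\dot\phi_i^2\le|\dot w|^2$. Since $a_i\le4\omega z_{i+1}$ and $z_{i+1}\le(1-\delta^2)z_i$,
$$\sum_{i<k:\ z_{i+1}\le z}a_i^2\le16\omega^2z^2/\delta^2=0.16z^2 .$$
So the component of $\dot S$ orthogonal to $e_0$ has norm at most
$$\rho\Big(\sum_{i<k}\dot\phi_i^2\Big)^{1/2}+0.4\,zh'|\dot z|,\qquad\rho=\rho(z).$$
Now use $(\alpha+\beta)^2\le\alpha^2/\rho+\beta^2/(1-\rho)$ and $zh'\le\delta^2\le1-\rho$. The square of this norm is at most $\rho\sum_{i<k}\dot\phi_i^2+0.16Z$.

The square of the $e_0$-component of $\dot S$ is at most $\frac12\dot\phi_k^2+2(\chi'\dot z)^2\le\rho\dot\phi_k^2+0.02Z$. Therefore
$$|\dot S|^2\le(1-h)|\dot w|^2+Z/5,\qquad|\dot y|^2\le\tfrac12\big(|\dot w|^2+|\dot S|^2\big)\le|\dot w|^2+Z/10 .$$
Thus (3.5) is nonnegative. Since $V$ is locally Lipschitz, it is monotone.

*Step 3: A nearby solution.* We have $S(w^*,1)=w^*$ and $h(1)=0$. So $p=(w^*,1)$ is a zero of $V$, and it lies in $C$. By homogeneity we may take $u=(0,z_1)$. Then
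$$d(u,p)\le|w^*|/z_1+\log z_1\le\delta\sqrt k/5+\log z_1 .$$
Moreover,
$$\log z_i-\log z_{i+1}\le2\big(\delta^2+h(z_{i+1})\big)\le\min\{4\delta,\ 2\delta^2(1+\log z_{i+1})\}.$$
Hence $\log z_1\le\min\{4\delta k,\ e^{2\delta^2k}-1\}$. If $5\delta k\le D$, it follows that $d(u,p)\le D$. Otherwise $8\delta^2k\le\log(1+D^2)$, and
$$d(u,p)\le D/5+(1+D^2)^{1/4}-1\le D/5+D/2\le D .$$

*Step 4: Each evaluation reveals at most one vector.* Evaluations for $A_2$ and $T$ carry no information. We may therefore assume that the algorithm makes $k-1$ queries to $A_1$. We regard its output as a $k$th query, of order $1$.

Let $S^{(j)}$ and $V^{(j)}$ be obtained by replacing $\phi_j,\dots,\phi_k$ by $0$. They depend only on $e_0,\dots,e_j$, and Step 2 applies to them unchanged. Consider the simulated run in which query $j$ is answered using $V^{(j)}$. In this run the $j$th query point $(\hat y,\hat z)$ depends only on the random seed and on $e_1,\dots,e_{j-1}$.

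Let $E_j=\operatorname{span}\{\hat y,e_0,\dots,e_{j-1}\}$. For $i\ge j$, the squared length of the projection of $e_i$ onto $E_j$ has expectation at most $1/(n-k)$. Put $\xi=\min\{1/2,\eta/(2R)\}$. If $n$ is large, Markov's inequality shows that with probability at least $3/4$ all these projections, for $1\le j\le i\le k$, have length at most $\xi$. Assume that this event occurs.

Let $(y,z)$ be the simulated answer to query $j$, of order $\mu\le1$. Let $w$ and $g$ be its parameters for $V^{(j)}$, and let $\tau$ be its distance from the query point. Along a geodesic of speed $\tau$, the functions $1/z$ and $y/z$ satisfy $\ddot\psi=\tau^2\psi$. So Lemma 2.6 gives
$$\hat y=y+\frac{\mu g}{\tau\coth\tau-\mu h(z)/8}=y+2\nu g\qquad\text{for some }\nu\in(0,1],$$
where $\tau\coth\tau$ is read as $1$ if $\tau=0$. Equivalently,
$$(1+\nu)w=2\hat y-(1-\nu)S^{(j)}(w,z).$$
The coefficient of $e_j$ in $S^{(j)}$ is nonnegative. Hence $w=w'-\beta e_j$ with $w'\in E_j$ and $\beta\ge0$. It follows that $|w|^2\ge(1-\xi^2)|w'|^2$, and that
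$$\langle e_i,w\rangle\le\xi|w'|\le2\xi|w|\qquad(i\ge j).$$
Thus $\langle e_i,\Pi w\rangle\le\eta$, so $\phi_i(w)=0$ for $i\ge j$. This means that $S(w,z)=S^{(j)}(w,z)$, and the simulated answer is the true answer. By induction, the simulated and true runs coincide.

*Step 5: The output fails.* Let $\hat x$ be the output and let $x=(y,z)=J^1_1\hat x$. By Step 4, its parameter satisfies $\phi_k(w)=0$.

Suppose that $\operatorname{Res}(\hat x)\le\varepsilon$. Then $|V(x)|\le\varepsilon$ and $\operatorname{dist}(x,C)\le2\varepsilon$. Hence
$$h(z)\le8\varepsilon,\qquad|g|\le\varepsilon z,\qquad|\langle y,e_0\rangle|\le z\sinh2\varepsilon\le3\varepsilon z .$$
Since $S=y-2g$, we get $\langle S,e_0\rangle\le5\varepsilon z$. But $h(z)<\delta$ forces $z<e^{1/\delta}$, so
$$\langle S,e_0\rangle=\omega/2+\chi(z)\ge\omega z/2=10\varepsilon z .$$
This is a contradiction. The success probability, averaged over frames, is therefore at most $1/4$, and so it is at most $1/4$ for some frame. ∎

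If the space may branch, the restriction on $\kappa\varepsilon$ disappears and subdifferentials suffice.

**Theorem 3.5** *There is an absolute constant $c>0$ with the following property. For $\kappa>0$ and $0<\varepsilon\le D/1000$, there are a compact CAT$(-\kappa^2)$ space $X$ and a point $u\in X$ such that every algorithm solving (1.1) for $T=I$ and two subdifferentials of continuous convex functions needs at least $cK_\kappa(D,\varepsilon)$ evaluations.*

*Proof* *Step 1: The space.* Numbers $\delta\ge0$ and $s_0>\dots>s_k>s_{k+1}=0$ will be chosen below. Let $\mathcal T$ be a rooted metric tree with levels $0,\dots,k+1$. Each vertex of level $j\le k$ has $4(k+1)$ children, joined to it by edges of length $s_j-s_{j+1}$.

Give $X=\mathcal T\times[-\delta,\delta]$ the length metric $\cosh^2t\,ds^2+dt^2$. This space is obtained by successively gluing convex subsets of $\mathbb H^2$ along geodesic segments, so it is CAT$(-1)$ [3, Theorem II.11.1]. The part of $X$ over any arc of $\mathcal T$ is convex, and
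$$\cosh d\big((a,t),(a',t')\big)=\cosh t\cosh t'\cosh d_{\mathcal T}(a,a')-\sinh t\sinh t'.\tag{3.6}$$

Let $u=(\text{root},0)$. Choose a leaf $p$ uniformly at random, let $v_j$ be its ancestor of level $j$, and put $s(a)=d_{\mathcal T}(a,p)$. We shall use convex functions $f_\pm(a,t)=G_\pm(s(a),t)$, with $G_\pm$ nondecreasing in $s$. Both will be minimized at $(p,0)$, whose distance from $u$ is $s_0\le D$.

By (3.6) and Theorem 2.3(ii), a resolvent then sends $(a,t)$ to a point $(a',t')$ with $a'\in[a,p]$. We shall arrange two further properties:

(a) for orders $\mu\le1$ and $j<k$, if $s(a)\ge s_j$ then $s(a')\ge s_{j+1}$;

(b) if $s(a)\ge s_k$ then $\operatorname{Res}(a,t)>\varepsilon$.

*Step 2: If $2n+1\le k$, then $n$ evaluations are not enough.* Let $\mathcal T_j$ be the subtree rooted at $v_j$. If $a\notin\mathcal T_j$, then $s(a)\ge s_j$. For $j<k$, property (a) then shows that the answer to a query over $a$ lies over $[a,v_{j+1}]$. On this arc $s=d_{\mathcal T}(\cdot,v_{j+1})+s_{j+1}$. So the answer is determined by the query and $v_{j+1}$.

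Simulate the algorithm by giving the true answer to its $i$th query if that query does not lie over $\mathcal T_{2i-1}$, and the answer $u$ otherwise. Treat the output as query $n+1$. The $i$th query depends only on the seed and $v_{2i-2}$. It therefore lies over $\mathcal T_{2i-1}$ with probability at most $1/(4k+4)$.

With probability at least $3/4$ this happens for no $i$. In that case the simulation is the true run, and the output fails by (b).

*Step 3: The term $D/\varepsilon$.* Take $\delta=0$, $G_\pm=2\varepsilon s$, $k=\lfloor D/(2\varepsilon)\rfloor-1$ and $s_j=D-2\varepsilon j$ for $j\le k$. A resolvent of order $\mu$ moves $a$ toward $p$ by $\min\{2\varepsilon\mu,s(a)\}$, so (a) and (b) hold. This gives a lower bound of order $D/\varepsilon$.

Put $\ell=\min\{1,D\}$. Since $\log(1+D^2)\le D\ell$, the theorem follows if $\varepsilon>\ell/1000$.

*Step 4: The logarithmic term.* Let $\varepsilon\le\ell/1000$. Put $\delta=10\varepsilon$, $\theta=\delta/\ell\le1/100$ and $s_0=\min\{D,1/\delta\}$, and define
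$$G_\pm(s,t)=\tfrac12U_\pm^2+10\theta^2(s+\ell)^2,\qquad U_\pm=t\mp\delta\tanh(s/\ell).$$
Then $|U_\pm|\le2\delta$ and $0<\partial_sG_\pm\le22\theta^2(s+\ell)$. Since $s+\ell\le3s_0$ on $X$, we also have $\delta\,\partial_sG_\pm\le66\theta^2\le\theta$.

Along a geodesic, away from a possible corner of $s$,
$$\ddot t=\sinh t\cosh t\,\dot s^2,\qquad\ddot s=-2\tanh t\;\dot t\dot s .$$
Using $\dot U_\pm^2\ge\frac12\dot t^2-\theta^2\dot s^2$, $|\ddot t|\le2\delta\dot s^2$ and $|\tanh''|\le1$, we obtain
$$\ddot G_\pm\ge\tfrac12\dot t^2+(20-1-4-2)\theta^2\dot s^2-2\theta|\dot t\dot s|\ge0 .$$
At a corner, $\dot s$ jumps upward, and hence so does $\dot G_\pm$. Thus $f_\pm$ are convex.

Let a resolvent of order $\mu\le1$ send $(a,t)$ to $(a',t')$, at distance $\tau$, and suppose that $\Delta=s(a)-s(a')>0$. Moving $a'$ back toward $a$ cannot lower the proximal objective. By (3.6), this gives
$$\partial_sG_\pm(s(a'),t')\ge\frac\tau{\sinh\tau}\sinh\Delta\ge e^{-2\delta}\Delta\ge\frac\Delta2 .$$
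Here we used $\tau\le\Delta+2\delta$, and that the derivative of $\log(\tau/\sinh\tau)$ lies in $[-1,0]$. Hence
$$s(a)+\ell\le(1+44\theta^2)\big(s(a')+\ell\big).$$
So (a) holds if we define $s_j+\ell=(s_0+\ell)(1+44\theta^2)^{-j}$ for $j\le k$. We take $k$ to be the largest index for which this formula gives $s_k\ge\ell/2$.

To prove (b), suppose that $s(a)\ge\ell/2$ and $\operatorname{Res}(a,t)\le\varepsilon$. Let $x_\pm=(a_\pm,t_\pm)$ be the two resolvent values. Then $|t_+-t_-|\le2\varepsilon$ and $s(a_\pm)\ge\ell/3$. The subgradient inequality gives $f_\pm(x_\pm)-f_\pm(y)\le\varepsilon\,d(x_\pm,y)$ for all $y$. Take for $y$ the point over $a_\pm$ at which $U_\pm=0$. This yields $|U_\pm(x_\pm)|\le2\varepsilon$. It follows that $\delta\tanh(1/3)\le3\varepsilon$, which is false.

Step 2 now gives a lower bound of order $\theta^{-2}\log(1+s_0/\ell)$. If $D\le1/\delta$, this is at least a constant times $\varepsilon^{-2}\log(1+D^2)$. If $D>1/\delta$, then $\log(1+D)\le\log(1+s_0)+\delta D$, and the missing amount is $O(D/\varepsilon)$. In both cases the better of Steps 3 and 4 gives $cK_1(D,\varepsilon)$. ∎

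**Theorem 3.6** *There are absolute constants $c,C>0$ such that, for all $N\ge1$, $\kappa>0$ and $0<\varepsilon\le D/1000$,*
$$c\,K_\kappa(D,\varepsilon)\le Q_{N,\kappa}(D,\varepsilon)\le CN^2K_\kappa(D,\varepsilon).$$
*The upper bound is attained by the deterministic algorithm of Theorem 3.2. If $\kappa\varepsilon\le1/1000$, both bounds also hold on each real hyperbolic space of curvature $-\kappa^2$ and sufficiently large dimension.*

*Proof* The upper bound follows from Theorem 3.2 and Remark 3.3. For the lower bound, take a pair of operators from Theorem 3.5 or Theorem 3.4. Use the resolvent of order $\lambda$ of the first as $T$, use the second as $A_1$, and let the other operators be zero. The solution set and the residual are unchanged, and no evaluation gives more information than before. ∎

Keeping both operators of the pair, we obtain the result for inclusions alone.

**Corollary 3.7** *If $N\ge2$, Theorem 3.6 remains true for the class of instances with $T=I$.*

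## 4 Applications

### 4.1 Application to minimization problem

Let $f_1,\dots,f_N$ be proper, convex and lower semicontinuous, with a common minimizer within distance $D$ of $u$. Take $A_i=\partial f_i$ and $T=I$. Theorems 3.2 and 3.5 give the following result.

**Theorem 4.1** *Let $N\ge2$ be fixed, $\kappa>0$ and $0<\varepsilon\le D/1000$. Consider the task of finding a point that each of the $N$ proximal mappings of order $\lambda$ moves by at most $\varepsilon$. In the worst case over complete CAT$(-\kappa^2)$ spaces, it takes $\Theta(K_\kappa(D,\varepsilon))$ proximal evaluations of order at most $\lambda$.*

### 4.2 Application to convex feasibility problem

For indicator functions, the dependence on $D$ disappears altogether. Let $C_1,\dots,C_N$ be nonempty closed convex sets with metric projections $P_i$, and put $r(x)=\max_i\operatorname{dist}(x,C_i)$.

**Theorem 4.2** *Let $X$ be a complete CAT$(-\kappa^2)$ space, $\kappa>0$, and suppose that $\bigcap_iC_i\ne\emptyset$. For any $u\in X$, put $x_0=P_N\cdots P_1u$, and let $x_{n+1}$ be the projection of $x_n$ onto a farthest set. Then, for every $\varepsilon>0$, we have $r(x_n)\le\varepsilon$ for some*
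$$n\le C\big(1+\log N+(\kappa\varepsilon)^{-2}\big),$$
*where $C$ is an absolute constant.*

*Proof* Let $p$ be a common point. By (2.1), the hyperbolic comparison triangle of three distinct points $x,P_ix,p$ has an angle of at least $\pi/2$ at $P_ix$. Hence $\operatorname{dist}(P_ix,[x,p])\le\log(1+\sqrt2)<1$. Each function $\operatorname{dist}(\cdot,C_j)$ is convex and vanishes at $p$, so one projection increases it by at most $1$. Thus $r(x_0)\le N$.

Let $x$ be an iterate with $r=r(x)>0$. Let $q\in[x,p]$ have distance $\min\{r+3,d(x,p)\}$ from $x$. If $q\ne p$, the law of sines in the same comparison triangle gives
$$\sinh\operatorname{dist}(q,[P_ix,p])\le\frac{\sinh d(q,p)}{\sinh d(x,p)}\sinh r\le e^{-r-3}\sinh r\le\frac r{20}.$$
Here the foot of the perpendicular lies on the side because $d(q,p)\le d(P_ix,p)$. So in all cases $r(q)\le r/20$.

Let $y$ be an iterate with $\sigma=r(y)>r/2$, and let $y'=P_iy$ be the next iterate. Splitting $\overrightarrow{y'q}$ at $P_iq$ and using (2.1), we get $\langle\overrightarrow{y'y},\overrightarrow{y'q}\rangle\le\sigma r/20$. Therefore
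$$d^2(y',q)\le d^2(y,q)-\sigma^2+\sigma r/10\le d^2(y,q)-r^2/5 .$$
Starting from $x$, the residual thus falls to at most $r/2$ within $5(r+3)^2/r^2\le10+90/r^2$ steps. Summing over successive halvings gives
$$n\le10\big(1+\log_2^+(N/\varepsilon)\big)+120/\varepsilon^2,$$
which implies the stated bound. ∎

Consequently, this many steps either produce a point within $\varepsilon$ of every set or prove that the intersection is empty. No bound on the location of a solution is needed.

## References

1. Ahmadi Kakavandi, B., Amini, M.: Duality and subdifferential for convex functions on complete CAT(0) metric spaces. Nonlinear Anal. **73**, 3450–3455 (2010)
2. Berg, I.D., Nikolaev, I.G.: Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedicata **133**, 195–218 (2008)
3. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
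5. Cheval, H., Kohlenbach, U., Leuştean, L.: On modified Halpern and Tikhonov–Mann iterations. J. Optim. Theory Appl. **197**, 233–251 (2023)
6. Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026)
7. Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. COLT (2023). arXiv:2306.02959
8. Hamilton, L., Moitra, A.: A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS (2021)
9. Khatibzadeh, H., Ranjbar, S.: Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces. J. Aust. Math. Soc. **103**, 70–90 (2017)
10. Leuştean, L., Pinto, P.: Rates of asymptotic regularity for the alternating Halpern–Mann iteration. arXiv:2206.02226
11. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
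12. Nicolae, A.: Asymptotic behavior of averaged and firmly nonexpansive mappings in geodesic spaces. arXiv:1210.2105
13. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. ICML (2022)
14. Reshetnyak, Yu.G.: Inextensible mappings in a space of curvature no greater than K. Siberian Math. J. **9**, 683–689 (1968)
15. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
16. Sipoş, A.: Revisiting jointly firmly nonexpansive families of mappings. arXiv:2006.02167
17. Ugwunnadi, G.C., Izuchukwu, C., Mewomo, O.T.: Strong convergence theorem for monotone inclusion problem in CAT(0) spaces. Afr. Mat. **30**, 151–169 (2019)
18. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NIPS (2016)
19. Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184 (2026)
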